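# Exact $L^p$ approximation rates of feed-forward neural networks, with applications to monotonic and convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the metric entropy of a set $F$ determines how well neural networks can approximate it. Achour, Foucault, Gerchinovitz and Malgouyres derived approximation lower bounds in $L^p$ norm from an entropy of order $\varepsilon^{-\alpha}$. We prove a converse for all sets $F$ with a self-similarity property, and we sharpen the lower bounds so that the two sides agree up to constants. With $W$ weights, the optimal error is of order $(W\log W)^{-1/\alpha}$ for Heaviside networks and $W^{-2/\alpha}$ for ReLU networks. For ReLU networks of depth $L$, it is of order $(WL\log W)^{-1/\alpha}$ from a constant depth up to $L=W^{1-\delta}$. No smoothness is required. We obtain the exact rates for horizon functions, bounded convex functions and multivariate monotonic functions, the last of which answers a question of Achour et al. We also remove the logarithm from the critical case of Gao and Wellner's bracketing entropy bound for monotonic functions.

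## 1 Introduction

Very deep ReLU networks approximate smooth functions with twice the exponent of classical methods [Yar18, YZ20]. The reason is that each real weight can store many bits, which successive layers extract. Counting arguments limit this gain in terms of metric entropy alone, whereas the constructions that achieve it are designed for smoothness classes. It is therefore natural to ask for which sets the limit is reached.

**Setting and related works.** Let $H_{\mathcal A}$ be the set of functions computed by an architecture $\mathcal A$ with activation $\sigma$. For a set $F$ of functions, we study
$$
E_\sigma(F;W,L)=\inf_{\mathcal A}\ \sup_{f\in F}\ \inf_{g\in H_{\mathcal A}}\|f-g\|_{L^p},
$$
where $\mathcal A$ ranges over architectures with at most $W$ weights and depth at most $L$.

Suppose that $F$ is uniformly bounded, with log packing number at least of order $\varepsilon^{-\alpha}$. For a piecewise-polynomial activation of degree $\nu$, Achour et al. [AFGM22] proved lower bounds of order
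$$
(W\log^3W)^{-1/\alpha}\ \ (\nu=0),\qquad (WL\log^3W)^{-1/\alpha}\ \ (\nu=1),\qquad (W^2\log^2W)^{-1/\alpha}\ \ (\nu\ge2).
$$
For monotonic functions, they matched the first bound up to logarithms and left the other two open. They noted that the known bit extraction constructions use local smoothness, which monotonic functions lack.

**Existing upper bounds in $L^p$ norm.** Optimal or nearly optimal rates of deep ReLU networks are known for Hölder balls [Yar18, YZ20, SYZ22, Nag26] and for Sobolev and Besov balls [Sie23, Yan24]. Deep Heaviside networks are studied in [KCLS25]. For horizon functions, [PV18] obtains the rate $W^{-1/\alpha}$ at fixed depth, which is nearly optimal for quantized weights. For Lipschitz convex functions, maxima of affine functions give the classical rate $W^{-2/d}$.

**Main contributions and outline of the paper.** In Section 2 we prove a general upper bound for self-similar sets (Theorem 1), and a lower bound for arbitrary uniformly bounded sets (Theorem 2). Together they give the order of the optimal error, logarithms included (Corollary 1). Sections 3–5 apply these results to the following sets, for every $1\le p<\infty$.

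| Set | $\alpha$ | Optimal error of ReLU networks with $W$ weights |
|---|---|---|
| Hölder ball of smoothness $s$ | $d/s$ | $W^{-2s/d}$ (known) |
| Horizon functions of smoothness $s$ | $p(d-1)/s$ | $W^{-2s/(p(d-1))}$ |
| Monotonic functions | $\max\{d,(d-1)p\}$ | $W^{-2/\max\{d,(d-1)p\}}$ |
| Bounded convex functions | $d/2$ | $W^{-4/d}$ |

Section 6 states what remains open. Some proofs are deferred to the appendix.

**Additional bibliographical remarks.** We use several known ideas. Bit extraction comes from [KS97, BMM98, BHLM19], and our Heaviside memory adapts the construction in [Maa94]. Coding short blocks through a shared table is Lupanov's principle of local coding [Lup65]. Adaptive dyadic partitions and their encoding go back to [BS67, CDDD01], and the two types of cubes in Appendix B are inspired by [CDDD03]. Appendix C adapts to functions the use of Macbeath regions and volume products in polytope approximation [AAFM22].

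**Definitions and notation.** Throughout, $1\le p<\infty$, $I=[0,1]^d$, and $\lambda$ is the Lebesgue measure. Errors are measured in the norm $\|\cdot\|_p$ of $L^p(I,\lambda)$ unless stated otherwise. The packing number $M(\varepsilon,F)$ is the largest number of elements of $F$ at pairwise distances greater than $\varepsilon$.

As in [AFGM22], an architecture is a directed acyclic graph with $d$ inputs and one linear output neuron, possibly with skip connections. Its weights are the edge coefficients and the biases, and they may take any real values. Its depth is the length of its longest path. We set $\sigma_\nu(z)=z^\nu\mathbf 1_{z\ge0}$, so that $\sigma_0=\mathbf 1_{[0,\infty)}$ is the Heaviside function and $\sigma_1$ is the ReLU.

Constants in $O(\cdot)$ and $\asymp$ may depend on $F,d,p,\alpha,\sigma$, but never on $W$, $L$ or an individual $f\in F$.

## 2 A general approximation rate in $L^p$ norm

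### 2.1 Main results

Our assumption says that every element of $F$ is made of small copies of elements of $F$, up to polynomials.

**Definition 1.** Let $\alpha>0$. A set $F$ of measurable functions from $I$ to $[-1,1]$ is *$(\alpha,p)$-self-similar* if there is $C\ge1$ with the following property. For every $f\in F$ and every integer $m\ge2$, there are $m$ *pieces* $(B_i,P_i,a_i,v_i,f_i)$, with $f_i\in F$ and $a_i,v_i\ge0$, such that:

1. The maps $B_i:\mathbb R^d\to\mathbb R^d$ and $P_i:\mathbb R^d\to\mathbb R$ are polynomials of degree at most $C$. Their coefficients and the numbers $a_i,v_i$ are at most $m^C$ in absolute value.
2. The *cells* $S_i=I\cap B_i^{-1}(I)$ cover $I$, and $f=P_i+a_i\,f_i\circ B_i$ almost everywhere on $S_i$.
3. We have $\lambda(I\cap B_i^{-1}(A))\le v_i\lambda(A)$ for all Borel sets $A\subset\mathbb R^d$, and $a_i^pv_i\le Cm^{-1-p/\alpha}$.

Typically, $B_i$ is an affine map from a parallelepiped of volume $v_i$ onto $I$. The cells may overlap, be very elongated, and depend on $f$.

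**Remark 1.** Pieces may be repeated, and for bounded $m$ the trivial piece $(\mathrm{id},0,1,1,f)$ is sufficient. It is thus enough to find, for all small $\eta>0$, a family of $O(\eta^{-\alpha/(\alpha+p)})$ pieces with $a_i^pv_i=O(\eta)$, for which the quantities in condition 1 are polynomially bounded in $1/\eta$.

**Theorem 1.** *Let $F$ be $(\alpha,p)$-self-similar, with $\log M(\varepsilon,F)\le C_0\varepsilon^{-\alpha}$ for all small $\varepsilon$. Let $\nu\ge0$ be an integer. There are constants $C_1,W_{\min},L_{\min}$ such that, for $W\ge W_{\min}$ and $L_{\min}\le L\le W$,*
$$
E_{\sigma_\nu}(F;W,L)\le
\begin{cases}
C_1\,(W\log W)^{-1/\alpha}&\text{if }\nu=0,\\[2pt]
C_1\,\big(WL\log(2W/L)\big)^{-1/\alpha}&\text{if }\nu\ge1.
\end{cases}
$$

The next result improves Corollary 1 of [AFGM22] under the same assumptions. It is proved in Appendix A.3.

**Theorem 2.** *Let $\mu$ be a probability measure on a measurable set $\mathcal X\subset\mathbb R^d$, and measure errors and packings in $L^p(\mu)$. Let $F$ be a set of measurable functions from $\mathcal X$ to $[a,b]$, with $\log M(\varepsilon,F)\ge c_0\varepsilon^{-\alpha}$ for some $c_0,\alpha>0$ and all small $\varepsilon$. Let $\sigma$ be piecewise-polynomial, with finitely many pieces of degree at most $\nu$. There are $c_1>0$ and $W_{\min}$ such that, for $W\ge W_{\min}$ and $1\le L\le W$,*
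$$
E_\sigma(F;W,L)\ge c_1\Gamma^{-1/\alpha},\qquad
\Gamma=\begin{cases}
W\log W&\text{if }\nu=0,\\
W\min\{L\log W,\ W\}&\text{if }\nu=1,\\
W\min\{L\log W+L^2,\ W\}&\text{if }\nu\ge2.
\end{cases}
$$

Comparing the two theorems gives the following rates. The choice $L=W$ places no restriction on the depth.

**Corollary 1.** *Let $F$ be $(\alpha,p)$-self-similar, with $\log M(\varepsilon,F)\asymp\varepsilon^{-\alpha}$ as $\varepsilon\to0$. Fix $\delta\in(0,1)$. For $W$ large and $L_{\min}\le L\le W$, with constants that may also depend on $\delta$,*
$$
E_{\sigma_\nu}(F;W,L)\asymp
\begin{cases}
(W\log W)^{-1/\alpha}&\text{if }\nu=0,\\
(WL\log W)^{-1/\alpha}&\text{if }\nu=1\text{ and }L\le W^{1-\delta},\\
W^{-2/\alpha}&\text{if }\nu\ge1\text{ and }L\ge\delta W.
\end{cases}\tag{1}
$$

### 2.2 Proof of Theorem 1

A network can store and retrieve about $H=WL\log(2W/L)$ bits. Describing one piece takes $O(\log H)$ bits, so we can afford only about $H/\log H$ pieces. We recover the missing logarithm by approximating the remainder on each piece with an element of a small dictionary, shared by all pieces. Self-similarity also lets us arrange the pieces in a tree of constant height, so that the network can locate its input after reading only a few of them.

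We first work with *mixed networks*, in which each hidden neuron applies either $\sigma_0$ or the identity. A Heaviside neuron can compute the AND or the OR of any number of bits and negated bits. The next two lemmas are proved in Appendix A.

**Lemma 1.** *For integers $\ell,t\ge1$, a mixed network with $O(\ell t2^t)$ weights and depth $O(\ell)$ computes the first $\ell t$ binary digits of any $z\in[0,1)$. If $\ell=O(1)$, Heaviside neurons suffice.*

We say that an architecture *stores $R\times S$ tables* if, for every table of $R$ rows of $S$ bits, some choice of weights maps the binary expansion of each row index to that row.

**Lemma 2.** *For integers $R\ge2$ and $S,L,t\ge1$, the $R\times S$ tables are stored by each of the following:*

*(a) a mixed architecture of depth $O(L)$ with $O\big(\frac{RS}{Lt}+(Lt+S)2^t+\log R\big)$ weights;*

*(b) a Heaviside architecture of depth $O(1)$ with $O\big(\frac{RS}{t}+(t+S)2^t+R\log R\big)$ weights.*

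**Proof of Theorem 1.** It suffices to reach the stated error with $O(W)$ weights and depth $O(L)$, for $W$ large and $1\le L\le W$. The theorem then follows after dividing $W$ and $L$ by a constant. When $\nu=0$ we take $L=1$. Set
$$
t=\Big\lceil\tfrac12\log_2(2W/L)\Big\rceil,\qquad H=WLt,\qquad q=\big\lfloor(H/\log H)^{1/8}\big\rfloor .
$$
Then $t2^t\le4^t\le8W/L$ and $W\le H\le8W^2$. Hence
$$
q=O(W^{1/4}),\qquad \log q\asymp\log W,\qquad q^8\log q\asymp H.\tag{2}
$$

**Part 1: a nine-step procedure.** Let $\rho=(C_0/\log q)^{1/\alpha}$, and let $\mathcal N$ be a maximal $\rho$-packing of $F$. It has at most $q$ elements, and every element of $F$ is within $\rho$ of one of them.

Fix $f\in F$. We build a graph in which each node $u$ carries a function $f_u\in F$ and a decomposition of $f_u$ into $q$ pieces $(B_{ui},P_{ui},a_{ui},v_{ui},f_{ui})$.

- The root has level 1 and carries $f$.
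- At levels 1 to 7, piece $i$ of node $u$ points to a new node of the next level, which carries $f_{ui}$.
- Level 9 has one node for each element of $\mathcal N$. At level 8, piece $i$ of node $u$ points to a node of level 9 whose function is within $\rho$ of $f_{ui}$.

There are $R=O(q^7)$ nodes. Write $n(u,i)$ for the node to which piece $i$ of $u$ points. Starting from level 9, define for $x\in I$
$$
g_u(x)=P_{ui}(x)+a_{ui}\,g_{n(u,i)}(B_{ui}(x)),
$$
where $i$ is the least index with $B_{ui}(x)\in I$. At level 9 we interpret $g_{n(u,i)}$ as $0$. Conditions 2 and 3 give
$$
\|f_u-g_u\|_p^p\le\sum_{i=1}^q a_{ui}^pv_{ui}\|f_{ui}-g_{n(u,i)}\|_p^p
\le Cq^{-p/\alpha}\max_i\|f_{ui}-g_{n(u,i)}\|_p^p .
$$
The error is thus $O(q^{-1/\alpha})$ at level 9, and $O\big(q^{-1/\alpha}(\rho+q^{-1/\alpha})\big)$ at level 8. After seven more levels, the function $g$ at the root satisfies, by (2),
$$
\|f-g\|_p=O(q^{-8/\alpha}\rho)=O(H^{-1/\alpha}).\tag{3}
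$$

To evaluate $g(x)$, start from $y_1=x$ and the root $u_1$. At step $j$, select the least $i=i_j$ with $B_{u_ji}(y_j)\in I$. If $j<9$, move to $y_{j+1}=B_{u_ji_j}(y_j)$ and $u_{j+1}=n(u_j,i_j)$. Then
$$
g(x)=\sum_{j=1}^9\Big(\prod_{l<j}a_{u_li_l}\Big)P_{u_ji_j}(y_j).\tag{4}
$$

**Part 2: rounding.** Truncate the coordinates of $x$, all polynomial coefficients and all $a_{ui}$ to $s$ binary digits after the point. Run the same procedure in exact arithmetic on the truncated data, selecting $i_j=q$ if no index passes the test. Call the result $\tilde g(x)$.

The number of steps and the degrees are bounded. Hence there is a constant $\kappa$, independent of $s$, with two properties. First, every coordinate, polynomial value and output computed in either run is at most $q^\kappa$ in absolute value. Second, as long as the two runs have made the same selections, corresponding values differ by at most $\gamma=q^\kappa2^{-s}$. Take $s$ large enough that $\gamma\le1$.

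The selections can first differ at step $j$ only if, in the unrounded run, some $B_{u_ji}(y_j)$ lies within sup-distance $\gamma$ of $\partial I$. This neighborhood of $\partial I$ has measure $O(\gamma)$. For a fixed tuple $(i_1,\dots,i_{j-1},i)$, applying condition 3 successively shows that the corresponding inputs have measure $O(q^{9C}\gamma)$. There are at most $9q^9$ tuples, so
$$
\|g-\tilde g\|_p^p\le\gamma^p+O\big(q^{\kappa p+9C+9}\gamma\big).
$$
For a suitable $s=O(\log q)$, this is at most $H^{-p/\alpha}$. Thus (3) also holds for $\tilde g$.

**Part 3: a mixed network for $\tilde g$.** Give each piece a *label* of $O(\log q)$ bits, containing its rounded data $B_{ui},P_{ui},a_{ui}$ and the index of $n(u,i)$. We use a fixed format in which every number is an affine function of its bits. The labels form a table with one row per node and $S=O(q\log q)$ bits per row.

By (2), we have
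$$
RS=O(H),\qquad Lt2^t=O(W),\qquad S2^t=O(W^{3/4}\log W).
$$
Lemma 2(a) therefore reads a row with $O(W)$ weights and depth $O(L)$. When $\nu=0$, we have $L=1$ and $R=O(W^{7/8})$, and Lemma 2(b) does the same with Heaviside neurons only. We use nine copies of this memory, one per step.

The rest of the computation takes $o(W)$ weights, constant depth, and only Heaviside neurons, as follows.

- *Input.* Lemma 1, with $\lceil\frac14\log_2W\rceil$ digits per stage and $O(1)$ stages, gives the first $s$ digits of each coordinate of $x\in[0,1)^d$.
- *Tests.* In the rounded run, each coordinate of $B_{u_ji}(y_j)$ is a fixed polynomial of bounded degree in $O(\log W)$ bits. These are the input digits, the labels selected at earlier steps, and the $i$-th label of the current row. A monomial in bits is an AND. Thus $(\log W)^{O(1)}$ weights suffice to compare all coordinates with $0$ and $1$. We do this in parallel for the $q$ values of $i$.
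- *Selection.* The indicators of the events $i_j=i$ take $O(q^2)$ weights. Copying out the selected label with AND and OR gates takes $O(S)$ weights. This label contains the index of the next row.
- *Output.* The rounded version of (4) is a fixed polynomial of bounded degree in the input digits and the nine selected labels. The output neuron computes it as a linear combination of AND gates.

The resulting network equals $\tilde g$ almost everywhere, and its architecture does not depend on $f$. This proves the theorem for $\nu=0$.

**Part 4: the activation $\sigma_\nu$ with $\nu\ge1$.** The polynomials $(z+j)^\nu=\sigma_\nu(z+j)+(-1)^\nu\sigma_\nu(-z-j)$, for $0\le j\le\nu$, span all polynomials of degree at most $\nu$. So each identity neuron can be replaced exactly by $O(1)$ neurons with activation $\sigma_\nu$. Next, the function
$$
\theta(z)=\frac1{\nu!}\sum_{j=0}^\nu(-1)^j\binom\nu j\sigma_\nu(z+\nu-j)
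$$
is the distribution function of a sum of $\nu$ independent uniform variables on $[-1,0]$. It takes values in $[0,1]$ and equals $\sigma_0$ outside $(-\nu,0)$. Replace each Heaviside neuron $\sigma_0(z)$ by $\theta(Tz)$.

These replacements multiply the number of weights by a constant and preserve the depth. For each fixed input, induction over the neurons shows that all values are unchanged once $T$ is large. The output is a fixed affine combination of values in $[0,1]$, so it is bounded uniformly in $T$. By dominated convergence, it tends to $\tilde g$ in $L^p$ as $T\to\infty$. ∎

## 3 Approximation of Hölder balls and horizon functions by feed-forward neural networks

Let $F_{s,d}$ be the unit ball of the Hölder space $\mathcal C^{n,\beta}(I)$, where $s=n+\beta$ with $n$ an integer and $0<\beta\le1$. For $d\ge2$, write $x=(x',x_d)$. In the spirit of [PV18], define the set of horizon functions
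$$
\mathcal H_{s,d}=\big\{x\mapsto\mathbf 1\{2x_d-1\ge\varphi(x')\}:\ \varphi\in F_{s,d-1}\big\}.
$$
The Hölder case largely recovers known results, and serves to illustrate Definition 1.

**Proposition 1.** *The rates (1) hold for $F_{s,d}$ with $\alpha=d/s$, and for $\mathcal H_{s,d}$ with $\alpha=p(d-1)/s$.*

**Proof.** For every $p$, we have $\log M(\varepsilon,F_{s,d})\asymp\varepsilon^{-d/s}$; see [KT59] for the upper bound and [AFGM22, Lemma 2] for the lower bound. Two horizon functions satisfy $\|f_1-f_2\|_p^p=\frac12\|\varphi_1-\varphi_2\|_1$, which gives the entropy of $\mathcal H_{s,d}$. It remains to check self-similarity.

Split $I$ into cubes $Q$ of side $h$, where $1/h$ is an integer. Let $B_Q$ map $Q$ onto $I$ by translation and dilation. By Taylor's formula, every $\varphi\in F_{s,d}$ satisfies
$$
\varphi=P_Q+a\,\varphi_Q\circ B_Q\quad\text{on }Q,\tag{5}
$$
where $P_Q$ has degree at most $n$ and bounded coefficients, $a=C_{s,d}h^s$, and $\varphi_Q\in F_{s,d}$. This gives $h^{-d}$ pieces with $a^pv=O(h^{sp+d})$, and Remark 1 applies.

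For a horizon function $f$, use (5) in dimension $d-1$. On $Q\times[0,1]$, set $z(x)=(2x_d-1-P_Q(x'))/a$. Then $f=\mathbf 1\{z\ge\varphi_Q\circ B_Q\}$ and $|z|\le Z:=1+2/a$. Cover $Q\times[0,1]$ by the cells of the three injective polynomial maps
$$
\Big(B_Q(x'),\frac{1+z}2\Big),\qquad\Big(B_Q(x'),\frac{z-1}Z\Big),\qquad\Big(B_Q(x'),\frac{-z-1}Z\Big).
$$
Each has constant Jacobian determinant, and we let $v$ be the inverse of its absolute value. On the first cell, $f$ is a copy of an element of $\mathcal H_{s,d}$, with amplitude $1$ and $v=ah^{d-1}$. On the other two, $f$ is almost everywhere constant, so the amplitude is $0$. We obtain $3h^{-(d-1)}$ pieces, and Remark 1 applies with $\eta\asymp h^{s+d-1}$. ∎

## 4 Approximation of monotonic functions by feed-forward neural networks

Let $\mathcal M^d$ be the set of functions from $I$ to $[0,1]$ that are non-decreasing in each coordinate. In this section, $\alpha=\max\{d,(d-1)p\}$.

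### 4.1 Warmup: adaptive partitions and entropy

For a closed dyadic cube $Q\subset I$ with lowest and highest vertices $\underline Q$ and $\overline Q$, let $\omega_Q=f(\overline Q)-f(\underline Q)$. Define
$$
\mathcal T(\eta)=\{Q:\ \omega_Q^p\,\lambda(Q)>\eta\}.
$$
This finite family is closed under taking parents. We call the maximal dyadic cubes outside $\mathcal T(\eta)$ its *leaves*. They tile $I$, and there are at most $1+2^d\,\#\mathcal T(\eta)$ of them.

**Lemma 3.** *Uniformly in $f\in\mathcal M^d$ and $\eta>0$, we have $\#\mathcal T(\eta)=O(\eta^{-\alpha/(\alpha+p)})$.*

The delicate case is $(d-1)p=d$, where counting each scale separately loses a logarithm. Avoiding this loss also gives the exact entropy. Let $N_{[\,]}(\varepsilon,F)$ be the least number of brackets $\{f:l\le f\le u\}$, with $\|u-l\|_p\le\varepsilon$, needed to cover $F$.

**Proposition 2.** *For all $d\ge1$ and $1\le p<\infty$, as $\varepsilon\to0$,*
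$$
\log M(\varepsilon,\mathcal M^d)\asymp\log N_{[\,]}(\varepsilon,\mathcal M^d)\asymp\varepsilon^{-\alpha}.
$$

The case $d=1$ is classical. For $d\ge2$, Gao and Wellner [GW07] proved the lower bounds for all $p$, and the upper bounds when $(d-1)p\ne d$. In the critical case, which includes $d=p=2$, their bracketing bound has an extra logarithmic factor. We prove Lemma 3 and the upper bounds in Appendix B.

### 4.2 Matching upper and lower bounds in $L^p$ norm

**Proposition 3.** *The rates (1) hold for $\mathcal M^d$ with $\alpha=\max\{d,(d-1)p\}$.*

**Proof.** On each leaf $Q$ of $\mathcal T(\eta)$, we can write $f=f(\underline Q)+\omega_Q\,f_Q\circ B_Q$ with $f_Q\in\mathcal M^d$. We have $\omega_Q^p\lambda(Q)\le\eta$, and $\lambda(Q)\ge2^{-d}\eta$ when $\eta\le1$. By Lemma 3 and Remark 1, $\mathcal M^d$ is $(\alpha,p)$-self-similar. Proposition 2 and Corollary 1 conclude the proof. ∎

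Thus all three exponents in Proposition 5 of [AFGM22] are attained. The Heaviside upper bound in their Proposition 6 can also be improved by a power of $\log W$, at a larger constant depth.

## 5 Approximation of convex functions by feed-forward neural networks

Let $\mathcal K^d$ be the set of convex functions from $I$ to $[-1,1]$. No Lipschitz bound is imposed.

**Proposition 4.** *For every $1\le p<\infty$, the rates (1) hold for $\mathcal K^d$ with $\alpha=d/2$.*

Here the shapes of the cells are adapted to $f$. They are provided by the next lemma, proved in Appendix C.

**Lemma 4.** *Let $g:[-3,3]^d\to[-1,1]$ be convex and let $0<h\le1$. Then $[-1,1]^d$ is covered by $O(h^{-d/2})$ parallelepipeds contained in $[-2,2]^d$. Each has volume $O(h^{d/2})$ and contains a ball of radius $h/(6d)$. On each of them, $0\le g-P\le h$ for some affine function $P$ with coefficients $O(1)$.*

**Proof of Proposition 4.** Guntuboyina and Sen [GS13] proved that $\log M(\varepsilon,\mathcal K^d)\asymp\varepsilon^{-d/2}$ for every finite $p\ge1$. We check self-similarity. Fix $f\in\mathcal K^d$ and a small $\eta>0$. Set $J=\lceil\log_2(1/\eta)\rceil$ and $\zeta=d/(d+2p)=\alpha/(\alpha+p)$.

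Each of the $2d$ slabs of width $2^{-J}$ along the faces of $I$ gives one piece, with $P=0$, $a=1$ and $v\le\eta$. Cover the rest of $I$ by the boxes $Q$ whose sides are intervals $[2^{-j-1},2^{-j}]$, $1\le j<J$, or their reflections about $1/2$. There are at most $(2J)^d$ boxes, and the concentric triple of each lies in $I$.

A box with $\lambda(Q)\le\eta$ gives one piece in the same way as a slab. Rescale every other box to $[-1,1]^d$ and apply Lemma 4 with
$$
h=\big(\eta/\lambda(Q)\big)^{1/(p+d/2)}.
$$
On each parallelepiped, $(g-P)/h$ is an affine copy of an element of $\mathcal K^d$. This yields $O\big((\lambda(Q)/\eta)^\zeta\big)$ pieces, each with $a^pv=O\big(h^{p+d/2}\lambda(Q)\big)=O(\eta)$.

The sum $\sum_Q\lambda(Q)^\zeta$ is bounded by a product of convergent geometric series. The total number of pieces is therefore $O(J^d+\eta^{-\zeta})=O(\eta^{-\zeta})$. All sides of the boxes are at least $\eta/2$, and $h\ge\eta$, so all coefficients are polynomially bounded in $1/\eta$. Remark 1 and Corollary 1 apply. ∎

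## 6 Conclusion and other possible applications

For self-similar sets, metric entropy determines the optimal error of Heaviside and ReLU networks up to constants. Treating another set requires only an entropy estimate and a covering as in Definition 1. Indicators of convex bodies and higher-order shape constraints are natural candidates.

Three gaps remain. For ReLU networks with $L=W^{1-o(1)}$ and $L=o(W)$, Theorems 1 and 2 differ by a factor of order at most $(\log W)^{1/\alpha}$. For $\nu\ge2$, we do not know whether the term $L^2$ in Theorem 2 is needed. Both gaps correspond to gaps in the known VC dimension bounds [BHLM19]. Finally, we do not settle the question of [AFGM22] on sigmoid networks with unrestricted weights, which concerns the gap between the VC dimension bounds of order $W^2$ [KS97] and $W^4$ [KM97].

## Appendix A. Main results: technical details

### A.1 Proof of Lemma 1

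Compute the bits $b_i=\mathbf 1\{z\ge i2^{-t}\}$ for $1\le i<2^t$. Each of the first $t$ digits of $z$ is a linear combination of the $b_i$, and can be held in a Heaviside neuron. The number $2^tz-\sum_ib_i\in[0,1)$ carries the remaining digits, and we hold it in an identity neuron. This stage takes $O(t2^t)$ weights, and we repeat it $\ell$ times.

At every stage, the remainder is an affine function of $z$ and of the digits already found. If $\ell=O(1)$, we feed these $O(t)$ quantities directly to the next thresholds. This removes the identity neurons and keeps the same bound. ∎

### A.2 Proof of Lemma 2

**(a)** Let $b=Lt$. Group the rows into *pages* of $r=\lceil b/S\rceil$ consecutive rows, padding the last page with zeros. A page has $rS\in[b,b+S]$ bits. Write it as $w=\lceil rS/b\rceil\le2rS/b$ numbers in $[0,1)$, each with $b$ binary digits.

Hold the row index $u\in\{0,\dots,R-1\}$ in an identity neuron. Compute the page indicators
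$$
e_j=\mathbf 1\{u\ge jr\}-\mathbf 1\{u\ge(j+1)r\}.
$$
The $w$ numbers of the current page, and the offset $u-r\sum_jje_j$, are linear combinations of $u$ and the $e_j$. The number of weights so far is
$$
O\big(\log R+(R/r+1)w\big)=O(\log R+RS/b+S).
$$
Apply Lemma 1 to the $w$ numbers in parallel, with $\ell=L$. This gives all bits of the page at depth $O(L)$, with $O(wb2^t)=O((b+S)2^t)$ weights. Finally, compute the indicators of the $r$ possible offsets and select the row with AND and OR gates, using $O(rS)$ weights.

**(b)** Write $u=j2^t+k$ with $0\le k<2^t$. Compute the indicators $e_j$ of the possible values of $j$, with $O(R\log R)$ weights. Split the columns into $\lceil S/t\rceil$ groups of $t$ columns, padding the table with zeros as needed.

Fix one group. For each $j$, it defines a map $\varphi_j$ from $\{0,\dots,2^t-1\}$ to $\{0,1\}^t$. Append a zero to its values, so that they lie in $\{0,1\}^{t+1}$. We can write $\varphi_j=\psi_j\oplus\psi_j'$, where $\oplus$ is bitwise XOR and both maps are injective. Indeed, when choosing $\psi_j(k)$ for successive $k$, the two injectivity constraints exclude fewer than $2^{t+1}$ values.

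For each $z\in\{0,1\}^{t+1}$, test whether
$$
k=\sum_je_j\,\psi_j^{-1}(z),
$$
with the convention $\psi_j^{-1}(z)=-1$ if $z$ is not in the range of $\psi_j$. Each test takes three Heaviside neurons and $O(R2^{-t}+t)$ weights. Exactly one succeeds, namely the one with $z=\psi_j(k)$ for the current $j$. OR gates then recover the bits of $\psi_j(k)$. Do the same for $\psi'_j$ and take the XOR.

One group costs $O(R+t2^t)$ weights, and summing over the groups gives the claim. In both constructions, the table affects only the values of the weights. ∎

### A.3 Proof of Theorem 2

We count sign patterns directly, since passing through the pseudo-dimension would lose logarithmic factors.

**Step 1: counting patterns.** Fix an architecture with at most $W$ weights and depth at most $L$, and let $K$ be the number of pieces of $\sigma$. Let $\Pi(m)$ be the maximum, over $(x_j,z_j)_{j\le m}$, of the number of vectors $(\mathbf 1\{g(x_j)>z_j\})_{j\le m}$ with $g\in H_{\mathcal A}$. We recall the arguments of [GJ95, BMM98] to show that, for each fixed $\kappa$,
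$$
\log\Pi(m)\le C_\kappa\Gamma\qquad\text{whenever }m\le W^\kappa.\tag{6}
$$

By Warren's theorem, in the form given in [GJ95], $N\ge n$ polynomials of degree at most $D\ge1$ in $n$ variables take at most $(8eDN/n)^n$ sign vectors in $\{-,0,+\}^N$. By padding, the bound $(8eDN)^n$ holds for all $N\ge1$.

Once we fix the pieces of $\sigma$ used in earlier layers, the pre-activations of a layer are polynomials in the weights, of degree at most $D=L\max\{1,\nu\}^L$. We compare them with the breakpoints of $\sigma$, or with $z_j$ at the output. There are three ways to count.

- Proceeding layer by layer gives $\Pi(m)\le(8eDmWK)^{WL}$.
- Listing at once the polynomials for all assignments of pieces to neurons gives at most $mWK^{W+1}$ polynomials, whose signs determine the pattern. Hence $\Pi(m)\le(8eDmWK^{W+1})^W$.
- If $\nu=0$, proceed neuron by neuron. Once the earlier pieces are fixed, a pre-activation is linear in the weights of that neuron and depends on no others. Hence $\Pi(m)\le(8emK)^W$.

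Since $L\le W$, these bounds imply (6).

**Step 2: sampling.** Let $\varepsilon=c_1\Gamma^{-1/\alpha}$, with $c_1$ to be chosen. Suppose that the architecture approximates every element of $F$ with error less than $\varepsilon$. Take a $3\varepsilon$-packing of $F$ of size $N=\lceil\exp(c_0(3\varepsilon)^{-\alpha})\rceil$. Choose an approximant of each element and clip it to $[a,b]$, which does not increase the error. The clipped functions $g_1,\dots,g_N$ are at pairwise distances greater than $\varepsilon$.

Let $x$ have law $\mu$, and let $z$ be independent and uniform on $(a,b)$. For $i\ne k$,
$$
\mathbb P\big(\mathbf 1\{g_i(x)>z\}\ne\mathbf 1\{g_k(x)>z\}\big)=\frac{\|g_i-g_k\|_{L^1(\mu)}}{b-a}\ge\Big(\frac\varepsilon{b-a}\Big)^p=:\tau .
$$
By the union bound, some sample of $m=\lceil2\tau^{-1}\log N\rceil$ pairs gives $N$ distinct patterns. Clipping does not change these patterns, so $N\le\Pi(m)$.

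We have $m=O(\varepsilon^{-\alpha-p})$ and $\Gamma\le W^2$. Thus, for any fixed $c_1$ and all large $W$, we have $m\le W^\kappa$ with $\kappa=3(1+p/\alpha)$. Now (6) gives $c_0(3c_1)^{-\alpha}\le C_\kappa$, which is false when $c_1$ is small enough. ∎

## Appendix B. Monotonic functions

### B.1 Proof of Lemma 3

We may assume that $\eta<1$, since otherwise $\mathcal T(\eta)$ is empty. Extend $f$ to $\mathbb R^d$ by clipping each coordinate to $[0,1]$. Write $\ell_Q$ for the side of $Q$, $3Q$ for its concentric triple, and $c_Q=\omega_Q\ell_Q^{d-1}$.

**Step 1: a diagonal inequality.** Let $\mathcal Q$ be a finite family of dyadic cubes in $I$ such that no point lies in more than $k$ of the triples $3Q$. We claim that
$$
\sum_{Q\in\mathcal Q}c_Q\le k.\tag{7}
$$
Let $\mathbf e=(1,\dots,1)$, and choose a line of direction $\mathbf e$ uniformly among those meeting $I$. It meets $Q$ with probability $\ell_Q^{d-1}$. If it contains a point $x\in Q$, the segment from $x-\ell_Q\mathbf e$ to $x+\ell_Q\mathbf e$ lies in $3Q$, and $f$ increases by at least $\omega_Q$ along it. These segments overlap at most $k$ times, and $f$ increases by at most $1$ along the whole line. Taking expectations gives (7).

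**Step 2: the non-critical cases.** Triples of cubes of equal side overlap at most $4^d$ times. Set $\beta=d-1-d/p$. By (7), the number of cubes of side $2^{-j}$ in $\mathcal T(\eta)$ is at most
$$
\min\{2^{jd},\ 4^d\eta^{-1/p}2^{j\beta}\},
$$
and it is zero when $2^{jd}\ge1/\eta$.

If $\beta<0$, split the sum over $j$ at $2^j\asymp\eta^{-1/(d+p)}$. Both parts are geometric, and the total is $O(\eta^{-d/(d+p)})$. If $\beta>0$, the total is $O(\eta^{-1/p-\beta/d})=O(\eta^{-(d-1)/d})$. These are the required bounds.

**Step 3: the critical case $\beta=0$.** Here $d\ge2$ and $\alpha/(\alpha+p)=1/p$. Let $n(\theta)=\#\{Q:c_Q>\theta\}$. Since $\#\mathcal T(\eta)=n(\eta^{1/p})$, we must show that $\theta\,n(\theta)$ is bounded.

Call two cubes *neighbors* if they have the same side and their triples meet. Each cube has at most $7^d$ neighbors. Set $A=2\cdot7^d$. Call $Q$ *dominated* if it has a neighbor $\hat Q$ with $c_{\hat Q}>Ac_Q$. At most $7^dn(A\theta)$ dominated cubes satisfy $c_Q>\theta$.

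Now let $Q,Q'$ be non-dominated cubes whose triples meet, with $c_Q,c_{Q'}\in(\theta,2\theta]$ and $\ell_{Q'}\le\ell_Q$. The dyadic cube $\hat Q\supset Q'$ of side $\ell_Q$ is a neighbor of $Q$, and $\omega_{\hat Q}\ge\omega_{Q'}$. Hence
$$
(\ell_Q/\ell_{Q'})^{d-1}\,\theta\le c_{\hat Q}\le Ac_Q\le2A\theta,
$$
so $\ell_Q/\ell_{Q'}\le2A$. The triples of the non-dominated cubes with $c_Q\in(\theta,2\theta]$ therefore have overlap bounded in terms of $d$. By (7), there are $O(1/\theta)$ such cubes.

Summing over the ranges $(2^j\theta,2^{j+1}\theta]$, we find at most $C_d/\theta$ non-dominated cubes with $c_Q>\theta$. Altogether,
$$
\theta\,n(\theta)\le C_d+\tfrac12\,(A\theta)\,n(A\theta).
$$
Since $n(\theta)=0$ for $\theta\ge1$, iteration gives $\theta\,n(\theta)\le2C_d$. ∎

### B.2 Proof of Proposition 2

The lower bounds are known, and a bracket of size $\varepsilon$ contains at most one element of an $\varepsilon$-packing. It remains to bound $N_{[\,]}$ from above.

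Let $\eta=\varepsilon^{\alpha+p}$. For each dyadic cube, set $\delta_Q=(\eta/\lambda(Q))^{1/p}$ and $z_Q=\lfloor f(\underline Q)/\delta_Q\rfloor$. On a leaf $Q$ of $\mathcal T(\eta)$ we have $\omega_Q\le\delta_Q$, and hence
$$
z_Q\delta_Q\le f\le(z_Q+2)\delta_Q\quad\text{on }Q.
$$
Assign points on common faces to leaves by a fixed rule. This defines a bracket containing $f$. By Lemma 3 there are $O(\varepsilon^{-\alpha})$ leaves. Each contributes $2^p\eta$ to the $p$-th power of the size of the bracket, so this size is $O(\varepsilon)$.

We now describe the bracket with $O(\varepsilon^{-\alpha})$ bits. The shape of the tree takes one bit for each cube of $\mathcal T(\eta)$ and each leaf. The integer $z_I$ takes $O(\log(1/\varepsilon))$ bits. If $Q'$ is a child of $Q\in\mathcal T(\eta)$, then $\delta_{Q'}\ge\delta_Q$ and $0\le f(\underline{Q'})-z_Q\delta_Q\le\delta_Q+\omega_Q$. Therefore
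$$
0\le z_{Q'}-\lfloor z_Q\delta_Q/\delta_{Q'}\rfloor\le2+\omega_Q/\delta_Q .
$$
Since $\omega_Q>\delta_Q$, a self-delimiting code for this difference takes $O(\lceil\log_2(\omega_Q/\delta_Q)\rceil)$ bits. By Lemma 3,
$$
\sum_{Q\in\mathcal T(\eta)}\big\lceil\log_2(\omega_Q/\delta_Q)\big\rceil=\sum_{k\ge0}\#\mathcal T(2^{kp}\eta)=O(\varepsilon^{-\alpha}).
$$
Thus $\exp(O(\varepsilon^{-\alpha}))$ brackets of size $O(\varepsilon)$ cover $\mathcal M^d$. ∎

## Appendix C. Convex functions: proof of Lemma 4

The function $g$ is $2$-Lipschitz on $[-2,2]^d$. Extend this restriction to a convex $2$-Lipschitz function on $\mathbb R^d$, and set $\varphi(x)=g(x)+|x|^2$. Define
$$
\Delta_x(v)=\varphi(x+v)+\varphi(x-v)-2\varphi(x),\qquad K_x=\{v:\Delta_x(v)\le h\}.
$$
The function $\Delta_x$ is even and convex, with $2|v|^2\le\Delta_x(v)\le4|v|+2|v|^2$. So $K_x$ is a symmetric convex body lying between the balls of radii $h/6$ and $\sqrt h$.

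If $P$ is a supporting affine function of $\varphi$ at $x$, then $0\le\varphi-P\le h$ on $x+K_x$. Indeed, the values of $\varphi-P$ at $x\pm v$ are nonnegative and sum to $\Delta_x(v)$. The same holds for $g$, whose second differences are smaller.

**Step 1: nearby bodies are comparable.** We claim that
$$
z\in x+\tfrac12K_x\quad\Longrightarrow\quad K_x\subset4K_z\ \text{ and }\ K_z\subset3K_x.\tag{8}
$$
For $v\in\frac12K_x$, both points $z\pm v$ lie in $x+K_x$. Hence $\Delta_z(v)\le2h$, and $v/2\in K_z$ by convexity. This is the first inclusion.

For the second, write $z=x+u$ and let $v\in K_z$. Since $x\pm v/2$ is the midpoint of $z\pm v$ and $x-u$,
$$
\Delta_x(v/2)\le\tfrac12\Delta_z(v)+\Delta_x(u)\le\tfrac32h .
$$
By convexity, $v/3\in K_x$.

**Step 2: the covering.** Let $\tau=1/(13d)$. Choose a maximal set $X\subset[-1,1]^d$ such that the bodies $x+\tau K_x$, $x\in X$, are disjoint. This set is finite, and
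$$
\sum_{x\in X}\lambda(K_x)=O(1).\tag{9}
$$
For every $y\in[-1,1]^d$, the body $y+\tau K_y$ meets some $x+\tau K_x$ at a point $z$. By (8), $K_y\subset4K_z\subset12K_x$, so $y\in x+13\tau K_x=x+K_x/d$.

By John's theorem there is a parallelepiped $\Pi_x$ with $K_x/d\subset\Pi_x\subset K_x$. The sets $x+\Pi_x$, $x\in X$, cover $[-1,1]^d$ and have all the required properties. It remains to count them.

**Step 3: a packing in the space of slopes.** For $x\in X$, let
$$
G_x=\{\xi:\ \varphi(y)\ge\varphi(x)+\xi\cdot(y-x)-h\ \text{ for all }y\}.
$$
This closed convex set has support function [Roc70, §23]
$$
s_x(v)=\inf_{t>0}\frac{\varphi(x+tv)-\varphi(x)+h}{t}.
$$
Taking $t=1$ shows that all the $G_x$ lie in a fixed ball.

Let $v\in\partial K_x$. We claim that $s_x(v)+s_x(-v)\ge h/2$. This sum is unchanged when an affine function is subtracted from $\varphi$, so for this claim we may assume that $\varphi\ge0=\varphi(x)$. Then $s_x\ge0$. Since $\Delta_x(v)=h$, we may also assume that $\varphi(x+v)\ge h/2$. The quotient defining $s_x(v)$ is at least $h$ for $t\le1$, and at least $h/2$ for $t\ge1$ by convexity. This proves the claim.

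It follows that $G_x-G_x\supset\frac h2K_x^\circ$, where $K_x^\circ$ is the polar body. By John's theorem, $G_x$ contains a translate $\xi_x+\frac h{4d}K_x^\circ$. Set $G_x'=\xi_x+\frac h{8d}K_x^\circ$, and let $\|\cdot\|_{K_x}$ be the norm with unit ball $K_x$. For $\xi\in G_x'$, the whole set $\xi+\frac h{8d}K_x^\circ$ lies in $G_x$. Therefore
$$
\varphi(y)-\varphi(x)-\xi\cdot(y-x)\ge\frac h{8d}\|y-x\|_{K_x}-h\qquad\text{for all }y.\tag{10}
$$

We now show that the sets $G'_x$ have bounded overlap. Fix $\xi$. Among the points of $X$ whose set contains $\xi$, let $x$ minimize $\lambda(K_x)$, and let $x'$ be any of them. Let $y=x'+v$ with $v\in K_{x'}$. Apply the inequality defining $G_{x'}$ at $x'-v$ and at $x$. Together with $\Delta_{x'}(v)\le h$, this gives
$$
\varphi(y)-\varphi(x')-\xi\cdot v\le2h,\qquad \varphi(x')-\varphi(x)-\xi\cdot(x'-x)\le h .
$$
Adding these and using (10) yields $x'+K_{x'}\subset x+32d\,K_x$. The disjoint bodies $x'+\tau K_{x'}$ each have volume at least $\tau^d\lambda(K_x)$, so there are at most $(32d/\tau)^d$ such points $x'$.

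Bounded overlap inside a fixed ball gives $\sum_{x\in X}h^d\lambda(K_x^\circ)=O(1)$. By John's theorem, $\lambda(K_x)\lambda(K_x^\circ)\ge c_d>0$. With (9) and the Cauchy–Schwarz inequality, we conclude that
$$
c_d\,(\#X)^2\le\sum_{x\in X}\lambda(K_x)\sum_{x\in X}\lambda(K_x^\circ)=O(h^{-d}).
$$
Hence $\#X=O(h^{-d/2})$. ∎
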